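# Influence Functions with Limited Memory: Tight Bounds for Entropies, Divergences and Mutual Informations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax risk of estimating smooth integral functionals of $s$-Hölder densities on $[0,1]^d$ with $p$ passes over the sample and $M$ bits of memory. It depends on these resources only through $pM$. When $pM$ is polylogarithmic, the answer is the rate $n^{-4s/(2s+d)}+n^{-1}$ of the first order influence function estimators of Kandasamy et al. For $s<d/2$, every polynomial improvement on that rate costs a polynomial amount of memory or passes, and we identify the exponent. The main tool is a multi-pass lower bound for uniformity testing that holds whether cells receive many observations or few.

## 1 Introduction

Entropies, divergences and mutual informations can be estimated more accurately than the densities that define them. Kandasamy, Krishnamurthy, Póczos, Wasserman and Robins [1] obtain this gain by correcting a density estimate with its influence function. For $s$-smooth densities in $d$ dimensions, their data-split and leave-one-out estimators have mean squared error (MSE)

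$$O\big(n^{-4s/(2s+d)}+n^{-1}\big). \tag{1}$$

Their lower bound is of order $n^{-8s/(4s+d)}+n^{-1}$, which leaves a gap when $s<d/2$. They expect higher order corrections to close the gap, but argue that the first order estimator strikes a good balance between accuracy and computation.

In this paper we ask whether improving on (1) must cost more. We count two resources for which unconditional lower bounds are possible: the number $p$ of passes over the data and the number $M$ of bits of memory. With $S=pM$, the minimax MSE turns out to be

$$r(n,S)=\min\Big\{(n^2S)^{-\frac{2s}{2s+d}},\ (nS)^{-\frac{4s}{4s+d}}\Big\}+n^{-\frac{8s}{4s+d}}+n^{-1}, \tag{2}$$

up to logarithmic factors. Our contributions are:

1. We prove this lower bound for every estimator with $p$ passes and $M$ bits. At $S=1$, expression (2) has the order of (1).
2. We attain the bound for all $s$, $d$ and $p$, and all $M\ge C\log^3n$. In particular, a multilevel version of the data-split estimator achieves (1) in one pass with polylogarithmic memory.
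3. We find the price of the parametric rate. It is polylogarithmic when $s\ge d/2$, and it is $pM\approx n^{d/(2s)-1}$ when $d/4\le s<d/2$. For $s<d/4$, the unrestricted minimax rate requires $pM\approx n$.
4. We prove a memory lower bound for uniformity testing with any number of passes. It also improves polynomially on the one-pass bound known to us when the sample is larger than the alphabet.

**History:** The unrestricted theory goes back to Bickel and Ritov [2], Birgé and Massart [3], Laurent [4], and Kerkyacharian and Picard [5]. Robins et al. [6] developed higher order influence functions in general. Memory constraints have mostly been studied for discrete distributions. The closest work is that of Diakonikolas, Gouleakis, Kane and Rao [8], which we discuss in Section 5 together with the sources of our techniques.

## 2 Preliminaries

Let $\mathcal X=[0,1]^d$, and fix $s,L>0$ and $0<B'<1<B$.

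**Definition 1 (Hölder class).** $\Sigma$ is the set of densities on $\mathcal X$ with values in $[B',B]$ whose derivatives of order $\lceil s\rceil-1$ exist and are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

Let $f=(f^{(1)},\dots,f^{(q)})\in\Sigma^q$, where $q=1$ for entropies and $q=2$ for divergences. We observe i.i.d. tuples $Z_1,\dots,Z_n$, each made of one independent draw from every component of $f$. The target is

$$T(f)=\int_{\mathcal X}\nu(f(x))\,dx .$$

**Assumption 2.** The function $\nu$ is infinitely differentiable near $[B',B]^q$, and $\partial_1^2\nu(1,\dots,1)\ne0$.

**Definition 3.** A $(p,M)$-*estimator* reads $Z_1,\dots,Z_n$ in this order, $p$ times. Between observations it keeps only a state in $\{0,1\}^M$. The next state is an arbitrary randomized function of the current state, the current observation, its position and the pass number. The output is a function of the final state.

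Write

$$\mathcal R(n,p,M)=\inf_{\widehat T}\ \sup_{f\in\Sigma^q}\mathbb E\big(\widehat T-T(f)\big)^2,$$

where the infimum is over $(p,M)$-estimators. Constants $c,C$ depend only on $s,d,q,L,B',B,\nu$, and $n$ is always sufficiently large. For a random variable, $\|\cdot\|_a$ is the $L^a$ norm.

The remainder in the first order von Mises expansion around $g$ is the integral of

$$\Delta(f,g)=\nu(f)-\nu(g)-\nabla\nu(g)\cdot(f-g)=O(|f-g|^2).$$

At *level* $j$ we divide $\mathcal X$ into $k_j=2^{jd}$ dyadic cells, and we put $\delta_j=2^{-js}=k_j^{-s/d}$. Let $K_j$ be the kernel of the orthogonal projection onto functions that are polynomials of degree less than $s$ on each cell. Then $|K_j|\le Ck_j$, and $K_j(x,y)=0$ unless $x$ and $y$ share a cell. By Taylor's theorem, the componentwise projection $f_j$ satisfies $\|f-f_j\|_\infty\le C\delta_j$.

## 3 Estimating Functionals

A data-split estimator stores a density estimate on all of $\mathcal X$. We instead store it on a few random cells at a time. The resulting sampling error is small because we only sample differences that are of second order.

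Let $m$ be the number of cells tracked at once. Put $\tau=\max\{2,\lceil d/(2s)\rceil\}$ and $n_0=n/(2q(\tau+3))$.

**Groups and pilots.** To read a *group of size $t$*, draw $q$ independent Poisson$(t)$ numbers. Take that many of the next observations from the respective components, and then advance the stream by the largest of these numbers. Successive groups are independent Poisson processes with intensity $tf$. Let $\widehat F$ be the vector of counting measures of a group divided by $t$, and let

$$\widehat f_j(x)=\int K_j(x,y)\,d\widehat F(y).$$

A *pilot* $g_j$ is $\widehat f_j$, computed from a group of size $t_j=k_j\delta_j^{-2}$ and clipped to $[B',B]^q$. Let $J$ be the largest level with $t_J\le n_0$. Then

$$\delta_J\asymp n^{-s/(2s+d)},\qquad \delta_J^2\asymp k_J/n. \tag{3}$$

**First stage.** The first order estimator restricted to a cell $Q$ is

$$\Psi(g;Q)=\int_Q\big(\nu(g)-\nabla\nu(g)\cdot g\big)\,dx+\int_Q\nabla\nu(g)\cdot d\widehat F .$$

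The levels $j=0,\dots,J$ run in parallel on the same stream. Level $j$ performs $R_j=\lfloor n_0/t_j\rfloor$ consecutive rounds. In each round it draws $m$ cells of level $j$, uniformly with replacement. It then reads fresh pilots $g_{j-1},g_j$ and a fresh group $\widehat F$ of size $t_j$. For each chosen cell it computes

$$Y_{j,Q}=k_j\big[\Psi(g_j;Q)-\Psi(g_{j-1};Q)\big],$$

with the second term omitted when $j=0$. Let $\widehat T_j$ be the average of these $mR_j$ values.

Define $b_j=\mathbb E\int\Delta(f,g_j)$. The expectations telescope:

$$\mathbb E\sum_{j=0}^J\widehat T_j=T(f)-b_J. \tag{4}$$

**Second stage.** This stage estimates $b_J$ and is used only when $s<d/2$. Choose a level $j_2$, whose number of cells $k=k_{j_2}$ satisfies $k_J\le k\le Cn^2$. Let $j_0$ be the largest level $j\le j_2$ with $k_j\le n$, and let $j_1=\lceil(j_0+j_2)/2\rceil$.

Read a pilot $g=g_J$. At each point $x$, define

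$$P(v)=\sum_{2\le|\alpha|\le\tau}\frac{\partial^\alpha\nu(g)}{\alpha!}v^\alpha,\qquad e=f_{j_0}-g,\qquad w=f-f_{j_0},\qquad w_i=f_{j_i}-f_{j_0}\quad(i=1,2).$$

We approximate $P(f-g)=P(e+w)$ by

$$\widetilde P=P(e)+DP(e)[w]+\tfrac12D^2P(e)[w_2,\,2w-w_2]+\tfrac16D^3P(e)[w_1,\,w_1,\,3w-2w_1]. \tag{5}$$

Expand (5) into monomials in the components of $e,w_1,w_2,w$. Each monomial has between $2$ and $\tau$ factors, and at most one of them comes from $w$.

Read $\tau+1$ further groups of size $n_0$. Within a monomial, estimate each factor from a different group, reserving the last group for $w$:

$$\widehat e=\widehat f_{j_0}-g,\qquad \widehat w_i=\widehat f_{j_i}-\widehat f_{j_0},\qquad \widehat w\,dx=d\widehat F-\widehat f_{j_0}\,dx .$$

For a cell $Q$ of level $j_0$, integrate the estimated monomials over $Q$, add them, and multiply by $k_{j_0}$. Call the result $Y_Q$. Then

$$\mathbb E[Y_Q\mid g]=k_{j_0}\int_Q\widetilde P.$$

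Let $\widehat b$ be the average of $Y_Q$ over $m$ uniform cells, drawn with replacement before the pass begins.

One pass produces $\widehat T=\sum_j\widehat T_j+\widehat b$, with $\widehat b=0$ if $s\ge d/2$. The final estimator averages $p$ passes, each with fresh randomness, and clips the result to $\pm\max_{[B',B]^q}|\nu|$.

**Examples:** Assumption 2 covers the Shannon and Tsallis entropies and the KL, Hellinger, $\chi^2$, $L_2^2$ and Tsallis divergences. The Rényi quantities have the form $\phi(T)$, with $|\phi'|$ bounded above and away from zero on the relevant range, so they have the same risk up to constants. Appendix D treats Shannon mutual information and its conditional version.

## 4 Analysis

**Theorem 4 (Convergence of the multilevel estimator).** Under Assumption 2, for all $p\ge1$ and $M\ge C\log^3n$,

$$\mathcal R(n,p,M)\le C\,r\big(n,\ pM/\log^2n\big).$$

The proof is in Appendix B. When $s<d/2$, the three errors to balance are the squared bias $k^{-4s/d}$, the usual variance $k/n^2+1/n$, and the cost of sampling cells. The last of these has order $\min\{k/n,k^2/n^2\}/(pm)$. Our main result shows that no other use of memory does better, up to logarithms.

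**Theorem 5 (Lower bound).** Under Assumption 2, for all $p\ge1$ and $M\ge\log n$,

$$\mathcal R(n,p,M)\ge c\,r\big(n,\ pM\log^6n\big).$$

This remains true if the estimator has unrestricted access to a random string and to the samples from $f^{(2)},\dots,f^{(q)}$.

Table 1 displays the resulting regimes.

| Smoothness | Budget $S=pM$ | Minimax MSE |
|---|---|---|
| $s\ge d/2$ | any | $n^{-1}$ |
| $d/4\le s<d/2$ | $S\le n^{d/(2s)-1}$ | $(n^2S)^{-2s/(2s+d)}$ |
| | $S\ge n^{d/(2s)-1}$ | $n^{-1}$ |
| $s<d/4$ | $S\le n^{4s/d}$ | $(n^2S)^{-2s/(2s+d)}$ |
| | $n^{4s/d}\le S\le n$ | $(nS)^{-4s/(4s+d)}$ |
| | $S\ge n$ | $n^{-8s/(4s+d)}$ |

*Table 1: Minimax risk up to logarithmic factors, for $M\ge C\log^3n$.*

Thus $d/2$, the threshold for the first order estimators of [1], is exactly the threshold for parametric accuracy with polylogarithmic resources. For Lipschitz densities, ignoring logarithms, the parametric rate costs $S=1$ in dimension two, $S=\sqrt n$ in dimension three and $S=n$ in dimension four.

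Theorem 5 follows from a statement about testing. Let $\beta:\mathcal X\to[-1,1]$ be measurable and odd under reflection of each coordinate about $1/2$. Divide $\mathcal X$ into $k$ equal cubes, and let $\beta_j$ be $\beta$ moved and rescaled onto the $j$th cube, and zero elsewhere. For $0<\epsilon\le1/2$ and $\sigma\in\{-1,1\}^k$, set

$$f_\sigma=1+\epsilon\sum_{j=1}^k\sigma_j\beta_j .$$

**Theorem 6 (Testing with limited memory).** Let $k\le n^2$ and $M\ge\log n$. Consider the output of any $(p,M)$-estimator under two laws. In the first, the sample is uniform. In the second, $\sigma$ is drawn uniformly and the sample is i.i.d. from $f_\sigma$. The total variation distance between the two output laws is at most

$$C\epsilon^2\log^3 n\,\sqrt{pM\Big(\frac nk+\frac{n^2}{k^2}\Big)}+\frac Cn ,$$

where $C$ is an absolute constant.

With $d=1$ and $\beta=\pm1$, this is Paninski's family [19] on $2k$ symbols. So the theorem also gives a lower bound for discrete uniformity testing at $\ell_1$ distance $\epsilon$.

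A direct reduction to two parties cannot prove Theorem 6, since a party holding half of the sample could solve the problem alone. We instead bisect the stream repeatedly, each time giving the two halves independent copies of $\sigma$. After $O(\log n)$ steps the sample is essentially uniform. Each step removes only a weak correlation between neighbouring blocks, and detecting that correlation requires communication between them. Appendix C gives the details.

## 5 Comparison with Other Approaches

Diakonikolas et al. [8] study one-pass uniformity testing on $k$ symbols. They prove $nM=\Omega(k/\epsilon^2)$ in general, and $nM=\Omega(k\log k/\epsilon^4)$ under restrictions that include $n<k^{0.9}$. Transferred to smooth perturbations, their general bound gives a one-pass MSE lower bound of order $(nM)^{-4s/(2s+d)}$. This already matches (1) for one pass and polylogarithmic memory.

For polynomial memory, however, that bound is too small. It shows only that the parametric rate requires $M\gtrsim n^{(d-2s)/(4s)}$, which is the square root of the correct answer. Their sharper bound does not help when $s\ge d/4$, because the relevant perturbations then have $k\lesssim n$. Theorem 6 covers both $k\le n$ and $k>n$, and allows any number of passes.

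Crouch et al. [9] study sample and space tradeoffs for collision probabilities, and [10, 11] estimate discrete entropy in constant space. These works do not address Hölder classes. We know of no earlier matching bounds for the problem considered here. Balakrishnan, Kennedy and Wasserman [7] justify first order estimators in a different way, by removing the smoothness assumption. We keep that assumption and restrict the computation.

Several ingredients are borrowed.

- Bounding transcript divergence by a loss of mutual information, the tensorization of that loss, and the binary case of Lemma 8 are due to Hadar, Liu, Polyanskiy and Shayevitz [12].
- Our extension to sparse inputs uses the cut-and-paste identity of Bar-Yossef et al. [13]. The conditioning in Lemma 9 is standard in information complexity [14].
- Multi-pass lower bounds for other stochastic streams appear in [15, 16], and [17] analyses a stream at many scales to bound frequency moment estimation.
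- The first stage of our estimator applies multilevel Monte Carlo [18] to the data-split estimator. The second uses unbiased polynomial corrections in the tradition of [3, 5, 6].

## 6 Conclusion

The rate of the first order estimators in [1] is optimal, up to logarithms, among estimators with polylogarithmic memory and passes. Formula (2) gives the cost of every improvement. Our bounds concern sequential access to the sample, and do not bound the running time of algorithms with random access. That question and the exact logarithmic factors remain open.

# Appendix

## A Auxiliary Results

**Lemma 7 (Local moments).** Consider a group of size $t$ and a cell $Q$ of level $j$, and put $N=t/k_j$. If $N$ is bounded below by a positive constant, then for each fixed $a\ge2$ and each bounded function $h$,

$$\Big\|k_j\int_Qh\,(d\widehat F-f\,dx)\Big\|_a\le C_a\|h\|_\infty N^{-1/2},\qquad \Big\|\sup_Q|\widehat f_j-f|\Big\|_a\le C_a(\delta_j+N^{-1/2}).$$

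For every $N>0$, we have $\mathbb E|\widehat f_j(x)|^2\le C(1+1/N)$. Also, $\int_{Q'}|\widehat f_j|\le C|\widehat F(Q')|$ for every cell $Q'$ of level at most $j$.

*Proof.* Work componentwise. For $i\ge2$, the $i$th cumulant of the first variable is $N^{-i}t\int_Qh^if$, whose absolute value is at most $B\|h\|_\infty^iN^{1-i}$. Expressing even moments through cumulants gives the first bound. Applying it to the finitely many polynomial coefficients on $Q$ gives the second. The last two claims follow from $\int K_j(x,y)^2dy\le Ck_j$ and $\int|K_j(x,y)|\,dx\le C$. ∎

In particular, on every cell $Q$ of level $j$,

$$\big\|\sup_Q|g_j-f|\big\|_a\le C_a\delta_j. \tag{6}$$

The next three lemmas concern communication. A finitely valued random variable $\Pi$ is a *transcript* of several inputs if, for each value $\pi$, its conditional probability is a product of nonnegative functions, one for each input. The message record of any protocol with private randomness has this property.

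For two inputs, define

$$G=I(\xi;\zeta)-I(\xi;\zeta\mid\Pi).$$

The chain rule gives

$$I(\Pi;\xi,\zeta)=G+I(\Pi;\xi\mid\zeta)+I(\Pi;\zeta\mid\xi). \tag{7}$$

Fix $\rho\in[0,1]$ and $\kappa\in(0,1/2]\cup\{1\}$. Let $\varpi(0)=1-\kappa$ and $\varpi(\pm1)=\kappa/2$. On $\{-1,0,1\}^2$ define

$$\mathsf P(x,y)=\varpi(x)\varpi(y)(1+\rho xy),\qquad \mathsf Q(x,y)=\varpi(x)\varpi(y). \tag{8}$$

We use the same letters for the joint laws that include $\Pi$. All mutual informations are computed under $\mathsf P$.

**Lemma 8 (One coordinate).** If $(\xi,\zeta)\sim\mathsf P$ and $\Pi$ is a transcript, then

$$G\le96\rho^2\kappa\,I(\Pi;\xi,\zeta).$$

*Proof.* Write $\Pi_{xy}(\pi)=a_\pi(x)b_\pi(y)$ for the conditional law of $\Pi$. Under $\mathsf Q$, the inputs are independent given $\Pi$. Put $u=\mathbb E_{\mathsf Q}[\xi\mid\Pi]$ and $v=\mathbb E_{\mathsf Q}[\zeta\mid\Pi]$.

The likelihood ratios of $\mathsf P$ to $\mathsf Q$ for $(\xi,\zeta,\Pi)$, $(\xi,\Pi)$, $(\zeta,\Pi)$ and $\Pi$ are respectively

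$$1+\rho\xi\zeta,\qquad1+\rho\xi v,\qquad1+\rho\zeta u,\qquad1+\rho uv.$$

Substituting these in the definition of $G$, and using $\mathrm{KL}\le\chi^2$, gives

$$\begin{aligned}G&=\mathrm{KL}(\mathsf P_{\xi\Pi}\|\mathsf Q_{\xi\Pi})+\mathrm{KL}(\mathsf P_{\zeta\Pi}\|\mathsf Q_{\zeta\Pi})-\mathrm{KL}(\mathsf P_\Pi\|\mathsf Q_\Pi)\\&\le\rho^2\big(\mathbb E_{\mathsf Q}\,\xi^2v^2+\mathbb E_{\mathsf Q}\,\zeta^2u^2\big).\end{aligned}$$

Let $H$ be the Euclidean distance between square roots of probability vectors. Put $\bar a_\pi=\sum_x\varpi(x)a_\pi(x)$. Since $\bar a_\pi\ge\frac\kappa2(a_\pi(1)+a_\pi(-1))$,

$$\bar a_\pi u(\pi)^2\le\frac\kappa2\,\frac{(a_\pi(1)-a_\pi(-1))^2}{a_\pi(1)+a_\pi(-1)}\le\kappa\Big(\sqrt{a_\pi(1)}-\sqrt{a_\pi(-1)}\Big)^2,$$

with $0/0=0$. Multiply by $\frac\kappa2b_\pi(y)$ and sum over $\pi$ and $y=\pm1$ to obtain

$$\mathbb E_{\mathsf Q}\,\zeta^2u^2\le\frac{\kappa^2}2\sum_{y=\pm1}H^2(\Pi_{1,y},\Pi_{-1,y}).$$

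The symmetric bound holds for the other term. With $h_{xy}=H(\Pi_{xy},\mathsf P_\Pi)$, the triangle inequality yields

$$G\le8\rho^2\kappa^2\max_{x,y=\pm1}h_{xy}^2. \tag{9}$$

On the other hand, $\mathrm{KL}\ge H^2$ gives

$$I:=I(\Pi;\xi,\zeta)\ge\sum_{x,y}\mathsf P(x,y)h_{xy}^2.$$

Suppose that $\kappa\le1/2$. The product form implies the cut-and-paste identity $H(\Pi_{xy},\Pi_{00})=H(\Pi_{x0},\Pi_{0y})$. Hence $h_{xy}\le h_{x0}+h_{0y}+h_{00}$. For $x,y=\pm1$, the three pairs on the right each have probability at least $\kappa/4$. So $h_{xy}^2\le12I/\kappa$, and (9) proves the claim.

Suppose that $\kappa=1$. If $\rho\le1/2$, then $h_{xy}^2\le8I$ and (9) again suffices. If $\rho>1/2$, then $G\le I\le4\rho^2I$ by (7). ∎

**Lemma 9 (Many coordinates).** Let $(\xi_j,\zeta_j)_{j\le k}$ be i.i.d. from $\mathsf P$, and let $\Pi$ be a transcript of the two vectors $\xi,\zeta$. Then

$$G\le384\rho^2\kappa\,I(\Pi;\xi,\zeta).$$

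*Proof.* Put $\eta=96\rho^2\kappa$. If $\eta>1/2$, the claim follows from (7). Otherwise, Lemma 8 and (7) show that, for a single coordinate,

$$G\le2\eta\big[I(\Pi;\xi\mid\zeta)+I(\Pi;\zeta\mid\xi)\big]. \tag{10}$$

Let $W_j=(\xi_{<j},\zeta_{>j})$, which is independent of $(\xi_j,\zeta_j)$. Given $W_j$, the variables $\xi_{>j}$, $\zeta_{<j}$ and $(\xi_j,\zeta_j)$ are mutually independent. So, conditionally on $W_j$, the variable $\Pi$ is a transcript of $\xi_j$ and $\zeta_j$.

By the chain rule,

$$I(\xi;\zeta\mid\Pi)=\sum_jI(\xi_j;\zeta\mid\Pi,\xi_{<j})\ge\sum_jI(\xi_j;\zeta_j\mid\Pi,W_j).$$

Since $I(\xi;\zeta)=\sum_jI(\xi_j;\zeta_j)$, applying (10) conditionally gives

$$G\le2\eta\sum_j\big[I(\Pi;\xi_j\mid\zeta_j,W_j)+I(\Pi;\zeta_j\mid\xi_j,W_j)\big].$$

Given $(\zeta_j,W_j)$, the variables $\zeta_{<j}$ and $\xi_j$ are independent. The first summand is therefore at most $I(\Pi;\xi_j\mid\xi_{<j},\zeta)$, and these terms add up to $I(\Pi;\xi\mid\zeta)$. In the same way, the second summands add up to at most $I(\Pi;\zeta\mid\xi)$. Each of these two informations is at most $I(\Pi;\xi,\zeta)$. ∎

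**Lemma 10 (Many pairs of players).** Let players be grouped in independent pairs, the $i$th pair holding vectors $\xi^i,\zeta^i$ of length $k$. Under $\mathsf P$, their coordinates are i.i.d. from the first law in (8), and under $\mathsf Q$ from the second. If $\Pi$ is a transcript of all the inputs and has at most $b$ bits, then

$$\mathrm{KL}(\mathsf P_\Pi\|\mathsf Q_\Pi)\le384\rho^2\kappa\,b.$$

*Proof.* Let $L_i$ be the likelihood ratio of the $i$th pair's inputs, and let $\bar L_i=\mathbb E_{\mathsf Q}[L_i\mid\Pi]$. Under $\mathsf Q$, all players are independent given $\Pi$. It follows that

$$\frac{d\mathsf P_\Pi}{d\mathsf Q_\Pi}=\prod_i\bar L_i,\qquad \mathsf P(\xi^i,\zeta^i\mid\Pi)=\frac{L_i}{\bar L_i}\,\mathsf Q(\xi^i\mid\Pi)\,\mathsf Q(\zeta^i\mid\Pi).$$

Mutual information is the smallest KL divergence to a product law. Therefore

$$I(\xi^i;\zeta^i\mid\Pi)\le\mathbb E_{\mathsf P}\log(L_i/\bar L_i)=I(\xi^i;\zeta^i)-\mathbb E_{\mathsf P}\log\bar L_i .$$

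Summing over $i$ gives $\mathrm{KL}(\mathsf P_\Pi\|\mathsf Q_\Pi)\le\sum_iG_i$, where $G_i$ is the quantity $G$ for pair $i$.

After averaging out the other pairs, $\Pi$ is a transcript of $\xi^i,\zeta^i$, so Lemma 9 applies to $G_i$. Finally, independence of the pairs gives $\sum_iI(\Pi;\xi^i,\zeta^i)\le I(\Pi;\text{all inputs})\le b$. ∎

## B Analysis of the Multilevel Estimator

We first analyse an ideal version with an unending stream and exact arithmetic. A bar denotes the average over the random choice of cells, with the stream and the group sizes held fixed. Assume throughout that $m\ge\log n$.

### B.1 First stage

For $j\ge1$,

$$Y_{j,Q}=k_j\int_Q\big[\Delta(f,g_{j-1})-\Delta(f,g_j)\big]dx+k_j\int_Q\big(\nabla\nu(g_j)-\nabla\nu(g_{j-1})\big)\cdot(d\widehat F-f\,dx).$$

Here $t_j/k_j=\delta_j^{-2}$. Conditioning on the pilots and using Lemma 7 and (6) gives $\mathbb EY_{j,Q}^2\le C\delta_j^4$. This bound also holds for $j=0$.

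The values $Y_{j,Q}$ are independent across rounds, and across cells with different parents. Since $R_j\asymp n/t_j$,

$$\operatorname{Var}\bar T_j\le\frac{C\delta_j^4}{k_jR_j}\le\frac{C\delta_j^2}n,\qquad \mathbb E(\widehat T_j-\bar T_j)^2\le\frac{C\delta_j^4}{mR_j}\le\frac{C2^{j(d-2s)}}{nm}.$$

By Minkowski's inequality and (4),

$$\Big\|\sum_j\bar T_j-(T(f)-b_J)\Big\|_2\le Cn^{-1/2}. \tag{11}$$

The differences $\widehat T_j-\bar T_j$ are conditionally independent and centred. Thus, by (3),

$$\mathbb E\Big(\sum_j(\widehat T_j-\bar T_j)\Big)^2\le\begin{cases}C/n,&s\ge d/2,\\ C(k_J/n)^2/m,&s<d/2.\end{cases} \tag{12}$$

Also $|b_J|\le C\delta_J^2$. Hence the first stage alone attains (1).

### B.2 Second stage

Put $\lambda=k/n$ and $V=\min\{\lambda,\lambda^2\}$. The chosen levels satisfy

$$J\le j_0,\qquad k_{j_0}\asymp\min\{k,n\},\qquad k_{j_1}^2\asymp k_{j_0}k,\qquad k\le Ck_{j_0}^2 .$$

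**Bias.** Taylor's theorem and the symmetry of derivatives give

$$P(e+w)-\widetilde P=\tfrac12D^2P(e)[w-w_2,w-w_2]+\tfrac16D^3P(e)[w-w_1,w-w_1,w+2w_1]+O(|w|^4).$$

The right side is at most $C(\delta_{j_2}^2+\delta_{j_1}^2\delta_{j_0}+\delta_{j_0}^4)\le Ck^{-2s/d}$ in absolute value.

Moreover, $|\Delta(f,g)-P(f-g)|\le C|f-g|^{\tau+1}$. By (6) and the choice of $\tau$, this has $L^2$ norm at most $C\delta_J^{\tau+1}\le Cn^{-1/2}$. Therefore

$$\Big\|\int\widetilde P-\int\Delta(f,g)\Big\|_2\le C\big(k^{-2s/d}+n^{-1/2}\big). \tag{13}$$

**Second moment.** We claim that

$$\mathbb EY_Q^2\le CV. \tag{14}$$

There are boundedly many monomials, and their coefficients are bounded, so it suffices to treat one.

First let $k\le n$. Then $j_0=j_1=j_2$ and $\widehat w_1=\widehat w_2=0$. By (3), $\delta_{j_0}\le\delta_J\le C\sqrt\lambda$. Lemma 7 and (6) give

$$\big\|\sup_Q|\widehat e|\big\|_a\le C_a\sqrt\lambda,\qquad \Big\|k\int_Qh\,\widehat w\,dx\Big\|_2\le C\|h\|_\infty\sqrt\lambda .$$

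Apply the second bound conditionally on the other groups, and then use Hölder's inequality. Each monomial has at least two factors and $\lambda\le1$, so its $L^2$ norm is at most $C\lambda$.

Now let $k>n$. Each group of size $n_0$ has a Poisson number of points in $Q$, with bounded mean. Hence $\sup_Q|\widehat e|$ has bounded moments of every order. By Lemma 7, so does $k_{j_0}$ times the total variation on $Q$ of each of $\widehat w\,dx$, $\widehat w_1dx$ and $\widehat w_2dx$.

A monomial containing only factors $\widehat e$ thus has bounded $L^2$ norm. In any other monomial, use one factor other than $\widehat e$ as the integrating measure, choosing $\widehat w$ if it is present. By (5), the remaining factors other than $\widehat e$ are none, one $\widehat w_2$, or two $\widehat w_1$.

Let $U(x)$ be the product of these remaining factors. They come from independent groups, so

$$\mathbb EU(x)^2\le C\max\big\{1+k/n,\ (1+k_{j_1}/n)^2\big\}\le C\lambda .$$

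Condition on all groups not used in $U$ and apply Minkowski's integral inequality. The monomial then has $L^2$ norm at most $C\sqrt\lambda$. This proves (14).

**Variance.** Given $g$, the $Y_Q$ are independent across cells. Hence

$$\mathbb E\operatorname{Var}(\bar b\mid g)\le CV/k_{j_0}\le Ck/n^2.$$

The pilot is independent across cells of level $J$, so

$$\operatorname{Var}\int\Delta(f,g)\le C\delta_J^4/k_J\le Ck/n^2.$$

Since $\mathbb E[\bar b\mid g]=\int\widetilde P$, these bounds together with (13) and (14) give

$$\mathbb E(\bar b-b_J)^2\le C\big(k^{-4s/d}+k/n^2+1/n\big),\qquad \mathbb E(\widehat b-\bar b)^2\le CV/m. \tag{15}$$

### B.3 Proof of Theorem 4

Take $m=\lfloor M/(C'\log^2n)\rfloor\ge\log n$, where $C'$ is a sufficiently large constant. We have $r(n,S)\asymp r(n,n)$ for $S\ge n/2$. So we may discard passes or memory and assume that $S:=pm\le n$.

Given the stream, the passes are i.i.d. By conditional Jensen's inequality, their average has MSE at most

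$$\mathbb E(\bar T-T)^2+\frac1p\mathbb E(\widehat T-T)^2\le2\,\mathbb E(\bar T-T)^2+\frac1p\mathbb E(\widehat T-\bar T)^2. \tag{16}$$

For $s\ge d/2$, this is $O(1/n)$ by Section B.1.

For $s<d/2$, note that $(k_J/n)^2\le V$. By (11), (12) and (15), expression (16) is at most

$$C\Big(k^{-4s/d}+\frac k{n^2}+\frac1n+\frac{\min\{k/n,\,k^2/n^2\}}S\Big). \tag{17}$$

Let

$$k^*=\max\big\{(n^2S)^{d/(4s+2d)},\ (nS)^{d/(4s+d)}\big\}.$$

At $k=k^*$, the last term of (17) is at most the first. Choose $k$ to be the smallest power of $2^d$ that is at least $\min\{k^*,n^{2d/(4s+d)}\}$. Then $k_J\le k\le Cn^2$, and (17) is at most $Cr(n,S)$.

It remains to count bits. For each tracked cell, the first stage stores its index, the local polynomial coefficients of two pilots, and a running sum. There are $O(\log n)$ levels.

For each tracked cell, the second stage stores the coefficients of $g$ on its ancestor. It also stores the coefficients of the first $\tau$ groups on the nonempty subcells of levels $j_0,j_1,j_2$. The last group enters linearly and needs only a running sum. If $k\le n$, this is $O(1)$ numbers. If $k>n$, Poisson tail bounds show that $O(\log n)$ numbers suffice for all tracked cells in all passes, except with probability $O(n^{-2})$.

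Each level, and the second stage, consumes a number of observations dominated by a Poisson variable with mean at most $n/2$. So the stream runs out in some pass with probability at most $e^{-cn}$. On either failure we output zero. Since the output is clipped, failures add $O(n^{-2})$ to the MSE.

Cell indices and counters are stored exactly. All other stored numbers are polynomially bounded in $n$, and the output is Lipschitz in them with a polynomial constant. Rounding each update to $O(\log n)$ bits therefore changes the output by at most $1/n$. The total memory is $O(m\log^2n)$, which is at most $M$ when $C'$ is large. ∎

## C Proof of Lower Bound

### C.1 Proof of Theorem 6

We may condition on any auxiliary random string that is independent of the data, since the transition maps in Definition 3 are arbitrary.

**Step 1: Hybrid laws.** Let observations arrive at the times of a Poisson process with rate $2n$ on $[0,1]$. In each pass, run the estimator on the first $n$ observations. With probability at least $1-e^{-cn}$, there are enough of them. Adding a position counter enlarges the state to $M'=M+\lceil\log_2(n+1)\rceil\le CM$ bits.

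Let $\ell^*=\lceil3\log_2n\rceil$. For $0\le\ell\le\ell^*$, define a law $\mathbb P_\ell$ as follows. Divide time into $2^\ell$ equal intervals, draw an independent uniform $\sigma$ for each, and sample from $f_\sigma$ during that interval.

The law $\mathbb P_0$ is the mixture in the theorem. Under $\mathbb P_{\ell^*}$, with probability at least $1-2/n$, no interval contains two observations. On that event the observations are independent and uniform. Thus $\mathbb P_{\ell^*}$ is within $2/n$ of the null law in total variation.

We now compare the outputs under $\mathbb P_{\ell-1}$ and $\mathbb P_\ell$. Assign a player to each of the $2^\ell$ intervals, and pair siblings. Siblings share $\sigma$ under $\mathbb P_{\ell-1}$ and have independent copies under $\mathbb P_\ell$. Different pairs are independent under both laws.

The players simulate the estimator by passing on its state. The resulting transcript determines the output and has at most $2^\ell pM'$ bits.

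**Step 2: One player and one cell.** Let $\omega$ be the configuration of points, with their arrival times, that one player sees in cell $j$. Its expected number of points is

$$N=\frac{2n}{2^\ell k}.$$

Since $\int\beta_j=0$, its likelihood ratio to the null law is $\prod_{x\in\omega}(1+\sigma_j\epsilon\beta_j(x))$. Let $\mu$ be the average of its laws for the two signs. Given $\sigma_j$, its law is then $(1+\sigma_j\theta)\mu$, where

$$\theta(\omega)=\tanh\Big(\sum_{x\in\omega}\operatorname{artanh}(\epsilon\beta_j(x))\Big).$$

Reflecting one coordinate of the cell preserves $\mu$ and changes the sign of $\theta$.

For either sign, the sum inside $\tanh$ is compound Poisson. Its jumps are at most $2\epsilon$ in absolute value, its variance is at most $4N\epsilon^2$, and its mean is at most $2N\epsilon^2$ in absolute value. For a large absolute constant $C_1$, put

$$\gamma=\min\big\{1,\ C_1\epsilon\sqrt{1+N}\,\log n\big\}.$$

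If $\gamma<1$, then $N\epsilon^2\le\epsilon\sqrt N$, and Bernstein's inequality gives $\Pr(|\theta|>\gamma)\le n^{-8}$. If $\gamma=1$, this probability is zero.

Replace $\omega$ by the empty configuration whenever $|\theta(\omega)|>\gamma$. There are at most $2n^5$ combinations of a player and a cell. So, under either hybrid law, the data change with probability at most $2n^{-3}$.

By the reflection symmetry, the mass moved is the same for both signs. Since $\theta(\varnothing)=0$, the modified law is $(1+\sigma_j\theta)\mu'$, where

$$|\theta|\le\gamma\quad\mu'\text{-a.s.},\qquad\int\theta\,d\mu'=0,\qquad\mu'(\omega\ne\varnothing)\le N.$$

**Step 3: Reduction to ternary inputs.** Put $\kappa=N$ if $N\le1/2$, and $\kappa=1$ otherwise. We can write

$$\mu'=(1-\kappa)\delta_\varnothing+\kappa\mu_1,$$

where $\mu_1$ is a probability law with $\int\theta\,d\mu_1=0$.

Draw $\xi_j\in\{-1,0,1\}$ with

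$$\Pr(\xi_j=x\mid\sigma_j)=\varpi(x)(1+\gamma\sigma_jx).$$

If $\xi_j=0$, let $\omega$ be empty. Otherwise draw $\omega$ from $(1+\xi_j\theta/\gamma)\mu_1$. Given $\sigma_j$, the resulting law is

$$(1-\kappa)\delta_\varnothing+\kappa(1+\sigma_j\theta)\mu_1=(1+\sigma_j\theta)\mu'.$$

Each player can therefore generate its modified data privately from a ternary vector, and reuse those data in every pass. The vectors of two siblings have i.i.d. coordinates. Their law is $\mathsf P$ from (8), with $\rho=\gamma^2$, when the siblings share $\sigma$. It is $\mathsf Q$ when they do not.

**Step 4: Summation.** Since $\kappa\le2\min\{1,N\}$,

$$\rho^2\kappa\le C\epsilon^4(N+N^2)\log^4n.$$

By Lemma 10, the KL divergence between the two transcript laws is at most

$$C\epsilon^4\log^4n\cdot2^\ell pM\,(N+N^2)\le C\epsilon^4\log^4n\cdot pM\Big(\frac nk+\frac{n^2}{k^2}\Big).$$

Apply Pinsker's inequality, and add at most $4n^{-3}$ for the modification in Step 2. This bounds the total variation distance between the outputs under $\mathbb P_{\ell-1}$ and $\mathbb P_\ell$. Summing over $\ell\le\ell^*$ and adding the errors from Step 1 proves the theorem. ∎

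### C.2 Proof of Theorem 5

Take $f^{(2)},\dots,f^{(q)}$ to be uniform. Their samples can then be treated as an auxiliary random string.

Choose $\beta\ne0$ smooth and compactly supported in the interior of $\mathcal X$, and put $\epsilon=c_0k^{-s/d}$. If $c_0$ is small, every $f_\sigma$ belongs to $\Sigma$. By the oddness of $\beta$,

$$T(f_\sigma,1,\dots,1)-T(1,\dots,1)=\int\big[\nu(1+\epsilon\beta,1,\dots,1)-\nu(1,\dots,1)\big]$$

does not depend on $\sigma$. Since $\int\beta=0$ and $\partial_1^2\nu(1,\dots,1)\neq0$, its absolute value is at least $c\epsilon^2$.

Suppose that the output laws under the null and the mixture are within $1/2$ in total variation. Use the estimator to select the nearer of the two functional values. The two error probabilities of this test add up to at least $1/2$, so the maximal MSE is at least

$$c\epsilon^4\ge c'k^{-4s/d}. \tag{18}$$

We first recover the classical terms [1, 3]. For the full sample, with $\sigma'$ an independent copy of $\sigma$,

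$$1+\chi^2=\mathbb E\Big(1+\frac{\epsilon^2\int\beta^2}k\sum_j\sigma_j\sigma_j'\Big)^n\le\exp\Big(\frac{n^2\epsilon^4}{2k}\Big).$$

Taking $k$ to be a $d$th power of order $n^{2d/(4s+d)}$, with a large constant, gives $\mathcal R\ge cn^{-8s/(4s+d)}$.

Next, the map $a\mapsto T(1+a\beta,1,\dots,1)$ has nonzero derivative at some small fixed $a_0>0$. The samples for $a_0$ and $a_0+c/\sqrt n$ have KL divergence $O(c^2)$. The same two-point argument gives $\mathcal R\ge c/n$.

Finally, put $\widetilde S=pM\log^6n$. If $\widetilde S>n$, the first term of $r(n,\widetilde S)$ is at most $n^{-8s/(4s+d)}$, and we are done. Otherwise, let $k$ be the smallest $d$th power exceeding

$$C_2\max\big\{(n^2\widetilde S)^{d/(4s+2d)},\ (n\widetilde S)^{d/(4s+d)}\big\}.$$

Then $k=o(n^2)$. For a large enough constant $C_2$, the bound of Theorem 6 is below $1/2$. Now (18) gives

$$\mathcal R(n,p,M)\ge c\min\big\{(n^2\widetilde S)^{-2s/(2s+d)},\ (n\widetilde S)^{-4s/(4s+d)}\big\}.$$

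The largest of the three lower bounds is at least a third of their sum, which completes the proof. ∎

## D An Illustrative Example: Mutual Information

**Corollary 11.** Theorems 4 and 5 hold for the Shannon mutual information $I(X;Y)$ and the conditional mutual information $I(X;Y\mid Z)$, when the joint density belongs to $\Sigma$ and $d$ is the total dimension.

*Proof.* Each quantity is a signed sum of at most four entropies of the joint density and its marginals. The marginals have the same bounds and smoothness in lower dimension, and $r(n,S)$ increases with $d$. Running the entropy estimators in parallel gives the upper bound.

For the lower bound, $\beta$ is odd in every coordinate. Hence every proper marginal of each density used in Section C.2 is uniform. On these densities, both mutual informations equal $\int f\log f$, and the proof applies with $\nu(t)=t\log t$. ∎
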